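# Logarithmic lower bounds for residual and merit functions of semi-definite complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Frobenius norm, the projection residual and the Fischer–Burmeister function measure the distance to the semi-definite complementarity set up to constants independent of the matrix order $n$. For vectors they do so in every $\ell_p$ norm. We show that, in the Schatten $p$-norm, every residual function that has symmetric $n\times n$ values and is differentiable on a dense subset of the complementarity set loses a factor of order at least $\min\{\log n,\max\{p,p/(p-1)\}\}$. This is $\log n$ in the spectral and trace norms. No invariance is assumed, and both classical functions attain this order. The same order is the least possible Lipschitz constant for a retraction onto the set, and for the gradient of a merit function that dominates the squared Frobenius distance. We also give a nonsmooth formula for the spectral-norm distance that is accurate up to absolute constants.

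*Keywords:* Semi-definite complementarity problems; Merit functions; Fischer–Burmeister function; Schatten norms; Lower bounds

## 1. Introduction

Many methods for the nonlinear complementarity problem (NCP) replace the complementarity condition by an equation or a merit function. Tseng [15] carried the main constructions over to the semi-definite complementarity problem (SDCP), working in the Frobenius norm. The NCP estimates behind them hold coordinate by coordinate, so they are equally valid in the maximum norm, with constants independent of the dimension. In this paper we ask whether the matrix estimates can be improved in the same way, if necessary by choosing other functions.

Let $\mathcal S$ be the space of real symmetric $n\times n$ matrices, $n\ge2$, with $\langle a,b\rangle:=\operatorname{tr}[a^Tb]$. Let $\mathcal K$ be its positive semi-definite cone, and put
$$\Gamma:=\{(a,b)\in\mathcal K\times\mathcal K:\langle a,b\rangle=0\}.$$
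Given $F,G:\mathcal S\to\mathcal S$, the SDCP asks for $x$ with $(F(x),G(x))\in\Gamma$. For $1\le p\le\infty$, let $\|\cdot\|_p$ be the $\ell_p$ norm of the singular values. Put $\|(a,b)\|_p:=\|a\|_p+\|b\|_p$, write $\operatorname{dist}_p$ for the corresponding distance, and define
$$d_p(a,b):=\operatorname{dist}_p((a,b),\Gamma).$$
Thus $d_p(F(x),G(x))$ is the backward error of $x$: the size of the smallest constant perturbation of $(F,G)$ that makes $x$ a solution.

A matrix-valued function $\phi$ on $\mathcal S\times\mathcal S$ has *$p$-distortion at most $\kappa$* if, for some $\alpha>0$,
$$\alpha\,d_p(a,b)\le\|\phi(a,b)\|_p\le\kappa\alpha\,d_p(a,b)\qquad\forall a,b\in\mathcal S.\tag{1}$$
The standard choices are the projection residual and the Fischer–Burmeister function,
$$\phi_{\rm R}(a,b):=a-[a-b]_+,\qquad \phi_{\rm FB}(a,b):=(a^2+b^2)^{1/2}-a-b,$$
where $[\cdot]_+$ is the orthogonal projection onto $\mathcal K$. For vectors, both have bounded distortion for all $p$ (see [14]). For matrices, $\phi_{\rm R}$ has bounded 2-distortion because $[\cdot]_+$ is nonexpansive. Question Q2 of [15] asks in part whether $\phi_{\rm FB}$ has the same growth, and Bi, Pan and Chen [4] proved that it does. For recent work on the Frobenius projection onto $\Gamma$, see [7].

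Let $p'$ be the conjugate exponent of $p$, and put
$$\bar p:=\max\{p,p'\},\qquad \Lambda:=\min\{\ln n,\bar p\}.$$
Our results are as follows.

- Every $\phi:\mathcal S\times\mathcal S\to\mathcal S$ that is differentiable at each point of a dense subset of $\Gamma$ has $p$-distortion at least $c\Lambda$ (Proposition 4.1). Both $\phi_{\rm R}$ and $\phi_{\rm FB}$ attain this order (Proposition 2.1). If $N\times N$ values are allowed, then under the same differentiability assumption, bounded $\infty$-distortion requires $N$ to be of order at least $n\ln n$.
- A retraction onto $\Gamma$ has Lipschitz constant at least $c\Lambda$ in $\|\cdot\|_p$. So does the gradient of any differentiable function that vanishes on $\Gamma$ and dominates $d_2^2$. Both bounds are sharp in order (Proposition 5.1).
- An explicit nonsmooth function agrees with $d_\infty$ up to absolute constants (Proposition 6.1).

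Differentiability at generic solutions is a natural requirement when $\phi=0$ is to be solved by Newton's method. It cannot simply be dropped from the first result, since $d_p$ times a fixed nonzero matrix has distortion 1.

For the particular mapping $[\cdot]_+$, the lack of a dimension-free Lipschitz constant in the spectral norm is classical [6,10]. It reflects the growth of triangular truncation [11]. That argument does not cover an arbitrary $\phi$, whose derivative may mix the matrix entries in any way. What is needed is a lower bound on the Banach–Mazur distance between $\mathcal S$ and a quotient of $\mathcal S\times\mathcal S$ by a space of triangular type. Related isomorphism questions in infinite dimensions are treated in [2], but we have not found this finite-dimensional bound in the literature. Our proof adapts Shields' Hardy inequality for triangular matrices [13] and, for $p<2$, the Khintchine inequality of Haagerup and Pisier [9].

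Throughout, $c$ and $C$ are positive absolute constants whose values may change. We write $|a|:=(a^Ta)^{1/2}$, $\|\cdot\|$ for the Euclidean norm, and $e_{ij}$ for matrix units. "Upper triangular" includes the diagonal. Random sign vectors have independent uniform entries and are independent of each other.

## 2. Projection residual and Fischer–Burmeister functions

We first record the upper bounds. We use two published inequalities:
$$\big\||a|-|b|\big\|_p\le C\tfrac{p^2}{p-1}\|a-b\|_p\qquad(a,b\in\mathcal S,\ 1<p<\infty)\tag{2}$$
from [5], and
$$\|a^{1/2}-b^{1/2}\|_p\le\big\||a-b|^{1/2}\big\|_p\qquad(a,b\in\mathcal K,\ 1\le p\le\infty)\tag{3}$$
from [1]. A pair $(a,b)\in\Gamma$ is *strictly complementary* if $a+b$ is positive definite. Such pairs are open and dense in $\Gamma$, and $\phi_{\rm R}$ and $\phi_{\rm FB}$ are differentiable at each of them.

**Proposition 2.1.** *Let $1\le p\le\infty$.*

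*(a) The mapping $[\cdot]_+$ is $C\Lambda$-Lipschitz in $\|\cdot\|_p$.*

*(b) $(2-\sqrt2)\|\phi_{\rm R}\|_p\le\|\phi_{\rm FB}\|_p\le(2+\sqrt2)\|\phi_{\rm R}\|_p$ on $\mathcal S\times\mathcal S$.*

*(c) Both $\phi_{\rm R}$ and $\phi_{\rm FB}$ have $p$-distortion at most $C\Lambda$.*

**Proof.** (a). We have $[a]_+=(a+|a|)/2$ and $p^2/(p-1)\le2\bar p$, so Eq. (2) suffices when $\bar p\le2+\ln n$. Otherwise take $p_0$ on the same side of 2 as $p$, with $\bar p_0=2+\ln n$. The norms $\|\cdot\|_p$ and $\|\cdot\|_{p_0}$ differ by a factor of at most $e$, and Eq. (2) applies to $p_0$.

(b). Put $r:=\phi_{\rm FB}(a,b)$, $t:=(a^2+b^2)^{1/2}$ and $s:=t+r=2t-a-b$. Operator monotonicity of the square root gives $s\in\mathcal K$. Since $t-r=a+b$,
$$s^2=2t^2+2r^2-(a+b)^2=(a-b)^2+2r^2.$$
By Eq. (3), $\|s-|a-b|\|_p\le\sqrt2\|r\|_p$. The claim now follows from
$$\phi_{\rm R}(a,b)=\tfrac12(a+b-|a-b|)=\tfrac12(s-|a-b|)-r.$$

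(c). The pair $(a-\phi_{\rm R},b-\phi_{\rm R})=([a-b]_+,[b-a]_+)$ lies in $\Gamma$, so $d_p\le2\|\phi_{\rm R}\|_p$. Since $\phi_{\rm R}$ vanishes on $\Gamma$, part (a) gives $\|\phi_{\rm R}\|_p\le C\Lambda d_p$. Part (b) transfers both bounds to $\phi_{\rm FB}$. □

## 3. Tangent spaces and triangular matrices

In Sections 3–5 we fix
$$k:=\lfloor\min\{n^{1/8},e^{\bar p}\}\rfloor,\qquad m:=\lfloor n/(2k)\rfloor,\qquad \nu:=km.$$
Then $n/4\le\nu\le n/2$, $\ln(k+1)\ge\Lambda/8$ and $k^{2/\bar p}\le e^2$.

For $x\in\mathbb R^{\nu\times\nu}$, let $\hat x\in\mathcal S$ have the entry $x_{ij}$ in positions $(i,\nu+j)$ and $(\nu+j,i)$, and zeros elsewhere. Note that $\|\hat x\|_p=2^{1/p}\|x\|_p$. The first lemma finds triangular matrices in a limit of tangent spaces of $\Gamma$.

**Lemma 3.1.** *(a) Near a strictly complementary pair $\gamma$, the set $\Gamma$ is a smooth manifold. Its tangent space $T_\gamma$ satisfies $d_p(\gamma+s\zeta)/s\to\operatorname{dist}_p(\zeta,T_\gamma)$ as $s\downarrow0$, for every $\zeta\in\mathcal S\times\mathcal S$.*

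*(b) There is a subspace $U\subset\mathcal S$ with the following properties. We have $\hat x\in U$ for strictly lower triangular $x$, and $\hat x\in U^\perp$ for upper triangular $x$. Every dense subset of $\Gamma$ contains strictly complementary pairs $\gamma_l$ such that $T_{\gamma_l}\to T:=U\times U^\perp$.*

**Proof.** (a). The mapping $z\mapsto([z]_+,[-z]_+)$ is a bijection from $\mathcal S$ onto $\Gamma$, with inverse $(a,b)\mapsto a-b$. It is smooth at nonsingular $z$, and these points correspond to the strictly complementary pairs. The limit formula holds for any smooth submanifold.

(b). Take $z=\operatorname{diag}[\lambda_1,\dots,\lambda_\nu,-\mu_1,\dots,-\mu_{n-\nu}]$ with all $\lambda_i,\mu_j>0$. By the divided-difference formula for derivatives of matrix functions, the tangent space is
$$\{(\Omega\circ h,\ \Omega\circ h-h):h\in\mathcal S\},$$
where $\circ$ is the entrywise product. The symmetric matrix $\Omega$ equals 1 on the leading $\nu\times\nu$ block and 0 on the trailing block, and $\Omega_{i,\nu+j}=\lambda_i/(\lambda_i+\mu_j)$.

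Choose $\lambda_i=t^{2i}$ and $\mu_j=t^{2j+1}$, and let $t\to\infty$. Then $\Omega$ tends to a 0–1 matrix $\Omega^\circ$, with $\Omega^\circ_{i,\nu+j}=1$ exactly when $i>j$. Put $U:=\{h\in\mathcal S:\Omega^\circ\circ h=h\}$. The tangent spaces tend to $U\times U^\perp$. Since $T_\gamma$ is continuous in $\gamma$, the pairs can be moved into any dense subset of $\Gamma$. □

Partition $y\in\mathbb R^{\nu\times\nu}$ into consecutive $m\times m$ blocks $y_{IJ}$, $1\le I,J\le k$. Chebyshev's sum inequality gives
$$\sum_{I\le J}\frac1{J-I+1}=\sum_{d=1}^k\frac{k-d+1}{d}\ge\frac k2\ln(k+1)\ge\frac{k\Lambda}{16}.\tag{4}$$
For a matrix $y$ of any size, define the norm
$$\|y\|_{(k)}:=\max\{\langle y,h\rangle:\|h\|_\infty\le1,\ \|h\|_2\le k\}.$$
Each such $h$ has $\|h\|_{\bar p}\le k^{2/\bar p}\le e^2$. Hence
$$\|y\|_{(k)}\le\min\big\{\|y\|_1,\ k\|y\|_2,\ e^2\|y\|_{\min\{p,p'\}}\big\}.\tag{5}$$
The next lemma is a block version of Shields' inequality [13], in which $\|\cdot\|_{(k)}$ replaces the trace norm. The proof uses the classical factorization argument.

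**Lemma 3.2.** *Every upper triangular $y\in\mathbb R^{\nu\times\nu}$ satisfies*
$$\sum_{I\le J}\frac{\|y_{IJ}\|_2}{J-I+1}\le\sqrt2\,\pi\|y\|_{(k)}.$$

**Proof.** By continuity, assume that $y$ is invertible, with singular values $s_l$. Let $\tau\ge0$ be minimal with $\sum_l s_l^2/(s_l+\tau)^2\le k^2$. Test $y$ against the matrix with the same singular vectors and with singular values $s_l/(s_l+\tau)$. This gives the second inequality in
$$\tau k^2\le\sum_l\frac{s_l^2}{s_l+\tau}\le\|y\|_{(k)}.\tag{6}$$
The first holds because $k^2=\sum_l s_l^2/(s_l+\tau)^2$ when $\tau>0$.

Write $|y|+\tau I=B^TB$ with $B$ upper triangular, and put $A:=yB^{-1}$. Then $A$ is upper triangular and $\|A\|_2^2=\sum_l s_l^2/(s_l+\tau)\le\|y\|_{(k)}$.

For each block $B_{KJ}$, choose a unit vector on which it attains its spectral norm, and regard it as a vector of $\mathbb R^\nu$ supported in block $J$. The orthogonal projection $P$ onto the span of these vectors is block-diagonal and has rank at most $k^2$. By Eq. (6),
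$$\sum_{K,J}\|B_{KJ}\|_\infty^2\le\|BP\|_2^2\le\operatorname{tr}[P|y|]+\tau k^2\le2\|y\|_{(k)}.$$
Since $y=AB$, the sum in the lemma is at most
$$\sum_K\ \sum_{I\le K\le J}\frac{\|A_{IK}\|_2\|B_{KJ}\|_\infty}{(K-I)+(J-K)+1}.$$
The Hilbert matrix $[1/(i+j+1)]_{i,j\ge0}$ has norm $\pi$. Apply this for each $K$, and then apply the Cauchy–Schwarz inequality in $K$. □

## 4. Differentiable residual functions

We will apply Lemma 3.2 to random matrices. For matrices $w_{ij}\in\mathbb R^{N\times N}$, $1\le i,j\le\nu$, and random sign vectors $f,g\in\mathbb R^N$, consider the $\nu\times\nu$ matrix $y:=[f^Tw_{ij}g]$. In a Euclidean space, Khintchine's inequality gives $\mathbb E\|\sum_l f_lv_l\|\ge3^{-1/2}(\sum_l\|v_l\|^2)^{1/2}$. Using it first for $f$ and then for $g$, we obtain
$$\mathbb E\|y_{IJ}\|_2\ge\frac13\Big(\sum_{(i,j)\in IJ}\|w_{ij}\|_2^2\Big)^{1/2},\tag{7}$$
where the sum runs over the positions of block $(I,J)$.

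For $p<2$ we need to exchange the outer indices $i,j$ with the row and column indices of $w_{ij}$. The next lemma does so after removing a few dimensions. Its first step is a variant of the Khintchine inequality in [9], which we prove by the truncation method of Haagerup and Musat [8].

**Lemma 4.1.** *Suppose that $\|\sum_{i,j}\xi_i\eta_jw_{ij}\|_{(k)}\le M$ for all $\xi,\eta\in\{\pm1\}^\nu$. Then there is an orthogonal projection $Q$ with $\operatorname{rank}(I-Q)\le2k^2$ and*
$$\mathbb E\big\|[f^TQw_{ij}Qg]\big\|_{(k)}\le12M.$$

**Proof.** For an array $x=(x_{ij})$ of $N\times N$ matrices, define four block matrices:

- $M_1(x)$ has $x_{ij}$ in position $(i,j)$;
- $M_2(x)$ has $x_{ij}$ in position $(j,i)$;
- $M_3(x)$ lists all the $x_{ij}$ in one block row;
- $M_4(x)$ lists them in one block column.

Put $\|x\|^2:=\sum\|x_{ij}\|_2^2$ and
$$\mathcal N(x):=\max\{\|M_1(x)\|_\infty,\dots,\|M_4(x)\|_\infty,\|x\|/k\}.$$
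This norm is unchanged when every $x_{ij}$ is transposed. We first show that its dual norm satisfies $\mathcal N^*(w)\le12M$.

Choose $x$ with $\mathcal N(x)\le1$ and $\langle w,x\rangle=\mathcal N^*(w)$. For random sign vectors $\xi,\eta$, put
$$Y:=\sum\xi_i\eta_jw_{ij},\qquad Z:=\sum\xi_i\eta_jx_{ij}.$$
Vectors $v_{jl}$ in a Euclidean space satisfy $\mathbb E\|\sum\eta_j\eta_lv_{jl}\|^2\le\|\sum v_{jj}\|^2+2\sum\|v_{jl}\|^2$. Apply this once in $\xi$ and once in $\eta$. For $v=\sum\xi_r\eta_lv_{rl}$ with $v_{rl}\in\mathbb R^N$, it gives
$$\mathbb E\|Zv\|^2\le\Big\|\sum_{i,j}x_{ij}v_{ij}\Big\|^2+2\sum_{i,r}\Big\|\sum_jx_{ij}v_{rj}\Big\|^2+2\sum_{j,l}\Big\|\sum_ix_{ij}v_{il}\Big\|^2+4\sum_{i,j,r,l}\|x_{ij}v_{rl}\|^2.$$
The four terms are controlled by $M_3$, $M_1$, $M_2$ and $M_4$, respectively. Hence
$$\mathbb E\|Zv\|^2\le9\,\mathbb E\|v\|^2,\qquad \mathbb E\|Z^Tv\|^2\le9\,\mathbb E\|v\|^2.\tag{8}$$
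These bounds also hold when $v$ is linear in $\xi$ alone or in $\eta$ alone, since we may multiply $v$ by $\eta_1$ or $\xi_1$. Taking $v=Zv_0$ for fixed $v_0$ yields $\mathbb E(Z^TZ)^2\preceq9\sum x_{ij}^Tx_{ij}$.

Write $Z=Z'+R$, where $Z'$ is obtained by replacing each singular value $s$ of $Z$ by $\min\{s,5\}$. The corresponding singular value of $R$ is $\max\{s-5,0\}\le s^2/20$. Put $r_{ij}:=\mathbb E[\xi_i\eta_jR]$. Bessel's inequality gives
$$\sum r_{ij}^Tr_{ij}\preceq\mathbb ER^TR\preceq\tfrac1{400}\mathbb E(Z^TZ)^2\preceq\tfrac9{400}\sum x_{ij}^Tx_{ij}.$$
So $\|M_4(r)\|_\infty$ and $\|r\|/k$ are at most $3/20$. By transposition, so is $\|M_3(r)\|_\infty$.

For $u=\sum\xi_iu_i$ and $v=\sum\eta_jv_j$, the singular value decomposition gives $|u^TRv|\le\|Z^Tu\|\|Zv\|/20$. By Eq. (8),
$$\sum_{i,j}u_i^Tr_{ij}v_j=\mathbb E\,u^TRv\le\tfrac9{20}\Big(\sum\|u_i\|^2\Big)^{1/2}\Big(\sum\|v_j\|^2\Big)^{1/2}.$$
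Thus $\|M_1(r)\|_\infty\le9/20$. Exchanging $\xi$ and $\eta$ gives the same bound for $M_2(r)$. Therefore $\mathcal N(r)\le1/2$, and
$$\mathcal N^*(w)=\mathbb E\langle Y,Z'\rangle+\langle w,r\rangle\le M\,\mathbb E\max\{5,\|Z\|_2/k\}+\tfrac12\mathcal N^*(w).$$
Since $\mathbb E\|Z\|_2\le k$, this proves $\mathcal N^*(w)\le12M$.

The dual of a maximum of norms is the infimal convolution of their duals. So $w=w^1+\dots+w^5$ with
$$\sum_{l=1}^4\|M_l(w^l)\|_1+k\|w^5\|\le12M.\tag{9}$$
Let the kernel of $Q$ be spanned by the leading $k^2$ left singular vectors of $M_3(w^3)$ and the leading $k^2$ right singular vectors of $M_4(w^4)$ (all of them, if there are fewer). Decreasing nonnegative numbers satisfy $\sum_{l>k^2}s_l^2\le(\sum_ls_l)^2/k^2$. Hence $k\|Qw^lQ\|\le\|M_l(w^l)\|_1$ for $l=3,4$.

Put $y^l:=[f^TQw^l_{ij}Qg]$. For $l=3,4,5$, Eq. (5) gives $\mathbb E\|y^l\|_{(k)}\le k\|Qw^lQ\|$.

For $l=1$, expand $M_1(w^1)$ in its singular vectors. Each term is a singular value times an array $(u_iv_j^T)$ with $\sum\|u_i\|^2=\sum\|v_j\|^2=1$. The matrix $[(f^TQu_i)(v_j^TQg)]$ has rank at most one and expected trace norm at most one. Hence $\mathbb E\|y^1\|_1\le\|M_1(w^1)\|_1$. The same argument applies to $l=2$, with arrays $(u_jv_i^T)$. Adding the five bounds and using Eq. (9) completes the proof. □

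We can now prove the main result.

**Proposition 4.1.** *Let $\phi:\mathcal S\times\mathcal S\to\mathbb R^{N\times N}$ be differentiable at each point of a dense subset of $\Gamma$, and let it have $p$-distortion at most $\kappa$.*

*(a) If $2\le p\le\infty$, then $\kappa\ge c\,(n/N)\Lambda$.*

*(b) If $\phi$ takes values in $\mathcal S$ and $1\le p\le\infty$, then $\kappa\ge c\Lambda$.*

**Proof.** Scale $\phi$ so that $\alpha=1$ in Eq. (1). Take points of differentiability $\gamma_l$ as in Lemma 3.1(b). By Lemma 3.1(a), the derivatives of $\phi$ at these points are bounded. A subsequence converges to a linear mapping $W$ with
$$\operatorname{dist}_p(\zeta,T)\le\|W\zeta\|_p\le\kappa\operatorname{dist}_p(\zeta,T)\qquad\forall\zeta\in\mathcal S\times\mathcal S.\tag{10}$$
Put $w(x):=W(\hat x,0)$ and $w_{ij}:=w(e_{ij})$. Then
$$\|w(x)\|_p\le2\kappa\|x\|_p,\qquad w_{ij}=0\ \ (i>j),\qquad\|w_{ij}\|_p\ge1\ \ (i\le j).\tag{11}$$
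The last inequality holds because, for $i\le j$, every element of $\hat e_{ij}+U$ has an entry equal to 1.

(a). The random matrix $y:=[f^Tw_{ij}g]$ is upper triangular. Since $\langle y,x\rangle=f^Tw(x)g\le2\kappa N\|x\|_p$, we have $\|y\|_{p'}\le2\kappa N$.

For $i\le j$ we have $\|w_{ij}\|_2\ge\|w_{ij}\|_p\ge1$. Each block with $I\le J$ contains at least $m^2/2$ such positions, so Eq. (7) gives $\mathbb E\|y_{IJ}\|_2\ge m/5$. Lemma 3.2, with Eqs. (4) and (5), yields
$$\frac m5\cdot\frac{k\Lambda}{16}\le\sqrt2\,\pi e^2\cdot2\kappa N.$$
Since $km\ge n/4$, part (a) follows.

(b). By (a), assume $p<2$, and put $q:=p'=\bar p$. Since $\kappa\ge1$, the claim is trivial when $\Lambda$ is bounded by an absolute constant. So we may assume that $q\ge4$ and that $n$ exceeds a large absolute constant; in particular $k\ge2$. We may also assume $\kappa\le\ln n$.

By Eqs. (5) and (11), the hypothesis of Lemma 4.1 holds with $M=2e^2\kappa\nu$. Let $Q$ be the resulting projection, and put
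$$\omega_{IJ}^2:=\sum_{(i,j)\in IJ}\|Qw_{ij}Q\|_2^2.$$
The matrix $[f^TQw_{ij}Qg]$ is upper triangular. Hence Eq. (7) and Lemmas 3.2 and 4.1 give
$$\sum_{I\le J}\frac{\omega_{IJ}}{J-I+1}\le C\kappa\nu.\tag{12}$$
It remains to show that many of the $\omega_{IJ}$ are large.

By Eq. (10), the kernel of $W$ is $T$. Since $\dim T=\dim\mathcal S$, the mapping $W$ is onto $\mathcal S$. For upper triangular $h$, the functional $(a,b)\mapsto\frac12\langle\hat h,a\rangle$ vanishes on $T$, so it is bounded by $\|h\|_q\|W(a,b)\|_p$. It therefore equals $\langle u(h),W(a,b)\rangle$ for a unique $u(h)\in\mathcal S$. The mapping $u$ is linear, and
$$\|u(h)\|_q\le\|h\|_q,\qquad\langle u(h),w(x)\rangle=\langle h,x\rangle.$$
Put $u_{ij}:=u(e_{ij})$ and, for $I<J$,
$$\alpha_{IJ}^2:=\sum_{(i,j)\in IJ}\|u_{ij}\|_2^2,\qquad\beta_{IJ}^2:=\sum_{(i,j)\in IJ}\|u_{ij}-Qu_{ij}Q\|_2^2.$$
We have $\langle u_{ij},w_{ij}\rangle=1$ and $\|w_{ij}\|_2\le\|w_{ij}\|_p\le2\kappa$. Summing over a block gives
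$$m^2\le\alpha_{IJ}\omega_{IJ}+2\kappa m\beta_{IJ}.\tag{13}$$

Fix an integer $d$ with $1\le d\le k/2$. Let $h$ have independent Haar-distributed orthogonal matrices in the blocks $(I,I+d)$, and zeros elsewhere. The entries in these blocks are centered and uncorrelated, with variance $1/m$. Also $\|u(h)\|_q\le\|h\|_q\le n^{1/q}$. Consequently
$$\|u(h)\|_2^2\le n,\qquad\|u(h)-Qu(h)Q\|_2^2\le4k^2\|u(h)\|_\infty^2\le4n^{3/4},$$
where we used $q\ge4$ and $k\le n^{1/8}$. Taking expectations and using $n\le4km$, we obtain
$$\sum_I\alpha_{I,I+d}^2\le4km^2,\qquad\sum_I\beta_{I,I+d}^2\le16km^2n^{-1/4}.$$
There are at least $k/2$ blocks $(I,I+d)$. At most $k/8$ of them have $\alpha^2>32m^2$, and at most $k/8$ have $\beta^2>128m^2n^{-1/4}$. On the remaining blocks, the last term of Eq. (13) is at most $m^2/2$, because $\kappa\le\ln n$ and $n$ is large. So at least $k/4$ of the blocks have $\omega_{I,I+d}\ge m/12$.

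The left side of Eq. (12) is therefore at least
$$\frac{\nu}{48}\sum_{1\le d\le k/2}\frac1{d+1}\ge c\,\nu\ln(k+1).$$
This gives $\kappa\ge c\Lambda$. □

## 5. Merit functions and retractions

In this section we assume Lipschitz continuity in place of differentiability at points of $\Gamma$. We recover a linear mapping by averaging derivatives, an idea that goes back to Lindenstrauss [12].

**Lemma 5.1.** *Let $v:\mathbb R^{\nu\times\nu}\to\mathbb R^{\nu\times\nu}$ be $L$-Lipschitz in $\|\cdot\|_p$. Suppose that, for all strictly lower triangular $z$ and upper triangular $x$,*
$$v(z)=0,\qquad\int_0^1\langle v(z+sx),x\rangle\,ds\ge\tfrac12\|x\|_2^2.\tag{14}$$
*Then $L\ge c\Lambda$.*

**Proof.** Let the free entries of $x$ and $z$ be independent centered Gaussians. An entry of $x$ in block $(I,J)$ has variance $\sigma_{ij}:=1/(J-I+1)$, and each entry of $z$ has variance $t^2$. Let $s$ be independent of them and uniform on $[0,1]$.

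By Rademacher's theorem, the derivative $Dv(z+sx)$ exists almost surely. The linear mapping $A_t:=\mathbb E[2s\,Dv(z+sx)]$ has norm at most $L$ in $\|\cdot\|_p$. Gaussian integration by parts in Eq. (14) gives
$$\sum_{i\le j}\sigma_{ij}(A_te_{ij})_{ij}\ge\sum_{i\le j}\sigma_{ij}.\tag{15}$$
For $i>j$, integration by parts gives $A_te_{ij}=t^{-2}\mathbb E[2s\,z_{ij}v(z+sx)]$. This tends to 0 as $t\to\infty$, because $\|v(z+sx)\|_p\le L\|x\|_p$.

Let $A$ be a limit point of $A_t$, and put $y_{ij}:=(Ae_{ij})_{ij}$. Then $y$ is upper triangular. For random sign vectors $\xi,\eta$,
$$y=\mathbb E\big[\operatorname{diag}[\xi]\,A(\xi\eta^T)\operatorname{diag}[\eta]\big],$$
and the same formula holds with the adjoint of $A$. Hence both $\|y\|_p$ and $\|y\|_{p'}$ are at most $L\nu$. By Eqs. (4), (15), (5) and Lemma 3.2,
$$\frac{m^2k\Lambda}{32}\le\sum_{i\le j}\sigma_{ij}y_{ij}\le m\sum_{I\le J}\frac{\|y_{IJ}\|_2}{J-I+1}\le\sqrt2\,\pi e^2\,mL\nu.$$
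Since $\nu=km$, the lemma follows. □

**Proposition 5.1.** *Let $1\le p\le\infty$.*

*(a) Let $\psi:\mathcal S\times\mathcal S\to\mathbb R$ be differentiable, with $\psi=0$ on $\Gamma$ and $\psi\ge d_2^2$. If $\nabla\psi$ is $L$-Lipschitz in $\|\cdot\|_p$, then $L\ge c\Lambda$.*

*(b) If $\rho:\mathcal S\times\mathcal S\to\Gamma$ fixes $\Gamma$ pointwise and is $L$-Lipschitz in $\|\cdot\|_p$, then $L\ge c\Lambda$.*

*(c) In both cases $L\le C\Lambda$ can be achieved.*

**Proof.** (a). Take $\gamma_l$ as in Lemma 3.1(b), and consider the functions $\zeta\mapsto\psi(\gamma_l+s\zeta)/s^2$. They and their gradients vanish at 0, and the gradients are $L$-Lipschitz. Since $\nabla\psi=0$ on $\Gamma$, we also have $\psi\le Md_2^2$ for some $M$ depending on $n$ and $L$.

Apply the Arzelà–Ascoli theorem as $s\downarrow0$ and then as $l\to\infty$. We obtain a function $\Psi$ with $L$-Lipschitz gradient and
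$$\operatorname{dist}_2(\cdot,T)^2\le\Psi\le M\operatorname{dist}_2(\cdot,T)^2.$$
Let $v$ be the gradient of $x\mapsto\frac12\Psi(\hat x,0)$. It is a submatrix of $\nabla_a\Psi(\hat x,0)$, so it is $2L$-Lipschitz. It vanishes at strictly lower triangular matrices. The integral in Eq. (14) equals $\frac12\Psi(\hat z+\hat x,0)\ge\|x\|_2^2$. Lemma 5.1 now applies.

(b). Take the same two limits of $\zeta\mapsto(\rho(\gamma_l+s\zeta)-\gamma_l)/s$. By Lemma 3.1, the result is an $L$-Lipschitz retraction $\rho^\circ$ onto $T$. Let $v(x)_{ij}$ be the $(i,\nu+j)$ entry of the first component of $(\hat x,0)-\rho^\circ(\hat x,0)$.

Then $v$ is $(1+2L)$-Lipschitz and vanishes at strictly lower triangular matrices. Since $\rho^\circ$ takes values in $T$, we have $v(x)_{ij}=x_{ij}$ for $i\le j$. So Eq. (14) holds, and $1+2L\ge c\Lambda$. Since $L\ge1$, the claim follows.

(c). For (b), use $(a,b)\mapsto([a-b]_+,[b-a]_+)$ and Proposition 2.1(a). For (a), use $8\psi_2$, where $\psi_2$ is the implicit Lagrangian with parameter 2. By [15, Lemma 5.1], $\psi_2$ vanishes on $\Gamma$ and satisfies $\psi_2\ge\frac12\|\phi_{\rm R}\|_2^2\ge d_2^2/8$. The same lemma gives
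$$\nabla_a\psi_2(a,b)=b-[b-2a]_+-\tfrac12(a-[a-2b]_+),$$
with a symmetric formula for $\nabla_b\psi_2$. Proposition 2.1(a) applies again. □

## 6. A dimension-free function in the spectral norm

The factor $\ln n$ can be avoided by examining each scale of the spectrum separately. For $a\in\mathcal S$ and $\tau>0$, let $a_\tau$ be obtained from $a$ by clipping its eigenvalues to $[0,\tau]$. Define
$$\theta(a,b):=\|[-a]_+\|_\infty+\|[-b]_+\|_\infty+\sup_{\tau>0}\frac{\|a_\tau b_\tau\|_\infty}{\tau}.$$
For nonnegative scalars, this is $\min\{a,b\}$.

We use Arveson's distance formula [3] in the following form. Suppose that the entries of a matrix are prescribed on a staircase pattern, meaning that the sets of prescribed positions in the rows are nested. Then some completion has spectral norm equal to the largest spectral norm of a fully prescribed submatrix.

**Proposition 6.1.** *For all $n$ and all $a,b\in\mathcal S$, we have $\frac12\theta(a,b)\le d_\infty(a,b)\le576\,\theta(a,b)$.*

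**Proof.** All matrix norms in this proof are spectral norms. Let $(a',b')\in\Gamma$, and let $P$ be the orthogonal projection onto the range of $a'$. Since $a_\tau$ is a contraction times $a$, and $b_\tau$ is $b$ times a contraction,
$$\|a_\tau b_\tau\|\le\tau\|a(I-P)\|+\tau\|Pb\|\le\tau(\|a-a'\|+\|b-b'\|).$$
Also $\|[-a]_+\|\le\|a-a'\|$ and $\|[-b]_+\|\le\|b-b'\|$. This proves the first inequality.

For the second, we may replace $a,b$ by $[a]_+,[b]_+$, so assume $a,b\in\mathcal K$. Write $\theta=\theta(a,b)$. If $\theta=0$, then $ab=0$ and there is nothing to prove. Otherwise we first construct a matrix $X$ with
$$\|a(I-X)\|\le\epsilon,\qquad\|Xb\|\le\epsilon,\qquad\epsilon:=6\theta.\tag{16}$$

Take spectral decompositions $a=\sum\lambda_iu_iu_i^T$ and $b=\sum\mu_jv_jv_j^T$, and put $g_{ij}:=u_i^Tv_j$. For now consider only positive eigenvalues, and round them down to integer powers of two, $\bar\lambda_i$ and $\bar\mu_j$.

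On a rectangle $\{\bar\lambda_i\le\tau\}\times\{\bar\mu_j\ge\tau\}$, the matrix $[\bar\lambda_ig_{ij}]$ is a diagonal contraction times a submatrix of $[u_i^Ta_\tau b_\tau v_j/\tau]$. So its norm is at most $\theta$. The same holds with $a$ and $b$ exchanged. Arveson's formula gives matrices $A,B$ of norm at most $\theta$ with
$$A_{ij}=\bar\lambda_ig_{ij}\quad(\bar\lambda_i\le\bar\mu_j),\qquad B_{ij}=\bar\mu_jg_{ij}\quad(\bar\lambda_i>\bar\mu_j).$$
Form $A'$ from $A$ by subtracting $(\bar\lambda_i/\bar\mu_j)B_{ij}$ where $\bar\lambda_i\le\bar\mu_j$. Form $B'$ from $B$ by subtracting $(\bar\mu_j/\bar\lambda_i)A_{ij}$ where $\bar\lambda_i>\bar\mu_j$. Then
$$A'_{ij}/\bar\lambda_i+B'_{ij}/\bar\mu_j=g_{ij}.$$
The positions with a fixed ratio $\bar\lambda_i/\bar\mu_j$ form blocks with disjoint rows and disjoint columns, so restricting to them does not increase the norm. Summing geometric series gives $\|A'\|\le3\theta$ and $\|B'\|\le2\theta$.

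Put $X:=\sum x_{ij}u_iv_j^T$, where $x_{ij}:=B'_{ij}/\bar\mu_j$ if $\lambda_i,\mu_j>0$, $x_{ij}:=0$ if $\lambda_i=0$, and $x_{ij}:=g_{ij}$ otherwise. Since $\lambda_i\le2\bar\lambda_i$ and $\mu_j\le2\bar\mu_j$, Eq. (16) follows.

Next we turn $X$ into a projection. Let $E$ and $H$ be the spectral projections of $a$ and $b$ for $[8\epsilon,\infty)$. By Eq. (16), both $\|E(I-X)\|$ and $\|XH\|$ are at most $1/8$. Hence $Y:=EX+(I-E)XH$ satisfies
$$\|Y-E\|\le\tfrac14,\qquad\|a(I-Y)\|\le10\epsilon,\qquad\|Yb\|\le2\epsilon.$$
The eigenvalues of $Y$ lie within $1/4$ of 0 or 1. Its resolvent has norm at most 4 on the circles of radius $1/2$ about these two points. Let $\Pi_0$ and $\Pi_1=I-\Pi_0$ be the corresponding Riesz projections, which are real.

Integrate $(1-t)^{-1}(tI-Y)^{-1}$ over the first circle and $t^{-1}(tI-Y)^{-1}$ over the second. This gives $\Pi_0=(I-Y)Y_0$ and $\Pi_1=Y_1Y$ with $\|Y_0\|,\|Y_1\|\le4$. If $P$ now denotes the orthogonal projection onto the range of $\Pi_0$, then
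$$\|aP\|=\|a\Pi_0P\|\le40\epsilon,\qquad\|(I-P)b\|=\|(I-P)\Pi_1b\|\le8\epsilon.$$
The pair $((I-P)a(I-P),\,PbP)$ lies in $\Gamma$, at distance at most $96\epsilon=576\,\theta$ from $(a,b)$. □

## 7. Topics for future research

We have not optimized the constants. The lower bounds are worst-case statements, and they use pairs whose eigenvalues are very widely spread. We close with three questions.

Q1: What is the least $N$ for which an $N\times N$ residual function, differentiable on a dense subset of $\Gamma$, can have bounded $\infty$-distortion? Proposition 4.1(a) gives a lower bound of order $n\ln n$.

Q2: Does the bound $c(n/N)\Lambda$ hold for $p<2$? Our proof for these $p$ uses the fact that the derivative is onto $\mathcal S$.

Q3: Does Proposition 4.1 have an analogue for nondifferentiable $\phi$, in which the distortion is replaced by the product of the Lipschitz constant and the modulus of metric regularity?
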